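# A Robust $C_p$ Criterion with an Oracle Inequality for Non-Convex Penalized Regression under Huber Contamination

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to choose among penalized density power divergence (DPD) fits, without splitting the sample, when a fraction $\tau\le1/3$ of the observations is arbitrary in both response and predictors. The clean observations follow a linear model with bounded signal. Their predictors are Gaussian, have an unknown well-conditioned covariance, and are independent of the errors and the outliers. The loss and the penalty may be non-convex, and the scale may be estimated.

Our criterion lets the observations vote on adjusted residuals. It applies to the fits that pass a finite check on their solution paths. If a fixed fraction of the errors is bounded, then with high probability the root prediction error of the selected fit exceeds that of the best such fit by $O(\tau+\log(npM)/\sqrt n)$, where $M$ is the number of candidates. For normal errors the contamination term is explicit, and as $\tau\to0$ it is within a factor of two of a lower bound for all selection rules. The DPD LASSO path passes the check, down to the usual penalty level, for normal errors, DPD parameter at most $1/2$, sparsity $s$ with $s\log(ep/s)/n$ small, and a small fraction of outliers with limited total leverage.

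**MSC2020 subject classifications:** 62J07, 62F35.

## 1 Introduction

We address the choice of tuning parameters for robust regression in high dimensions. A penalized robust estimator depends on a penalty, its level, and a parameter that trades efficiency for robustness. These must be chosen from data that contain the very outliers the estimator is meant to resist.

Information criteria make the choice without refitting. The $C_p$ statistic (Mallows, 1973) and the AIC (Akaike, 1973) are sensitive to outliers, and robust versions go back to Ronchetti (1985) and Ronchetti and Staudte (1994). Mandal and Ghosh (2019) built such criteria on the DPD of Basu et al. (1998), for a general penalty and a jointly estimated scale. They intended them for high-dimensional contaminated data. Their derivation keeps the dimension fixed and assumes the normal model, so it leaves open whether any criterion of this kind selects a nearly best fit in the intended setting.

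One obstacle is the estimator itself. If a coefficient vector interpolates more than $n\alpha(1+\alpha)^{-3/2}$ observations, the penalized DPD objective with parameter $\alpha$ tends to $-\infty$ there as the scale tends to zero. In high dimensions one must therefore use local solutions. These may jump or disappear as the data vary, and then Stein's formula for the degrees of freedom does not apply. A second obstacle is that outliers act on the fits and on the criterion at the same time.

The closest work is that of Bellec and Shen (2022), who introduced adjusted residuals of the form used here. They assume a convex loss, a strongly convex penalty, bounded $p/n$, a Gaussian design, and independent errors with more than one moment. They select the best of a slowly growing number of fits up to an $o_P(1)$ term. Bellec and Koriyama (2023) treat unpenalized convex losses. For convex problems, Bellec (2025, 2026) relates the adjustment to the approximate leave-one-out weights of Rahnama Rad and Maleki (2020).

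For non-convex losses, Han and Xu (2024) estimate the error of gradient descent iterates. Vilucchio et al. (2025), Montanari and Saeed (2026) and Liu et al. (2026) give asymptotic descriptions in the proportional regime. None of the works just mentioned allows arbitrary outlying pairs. The selection rule of Kwon et al. (2018) does, and needs only moment conditions. However, it compares fits trained on at most a quarter of the sample, and its remainder for the squared error is of order $\tau$.

Our main result, Theorem 3, concerns fits computed from the whole sample. Let $L$ denote root prediction error. For Gaussian clean predictors, under the conditions of Section 2, the selected fit $\hat a$ satisfies with high probability
$$L(\hat\beta_{\hat a})\le\min_a L(\hat\beta_a)+C\Big(\tau+\frac{\log(npM)}{\sqrt n}\Big).$$
The minimum is over the candidates that pass an observable check, and a fixed fraction of the errors must be bounded. The leading constant is one and the remainder contains no model size. The bound is thus informative both when $p$ is proportional to $n$ and in sparse problems with $p\gg n$. Its contamination term, of order $\tau^2$ on the squared scale, has the optimal order.

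The proof uses a Gaussian change of variables in the manner of Ramer (1974); see also Üstünel and Zakai (2000). This needs the fit to be stable only under design perturbations of small constant Frobenius norm, and only on the event that the check succeeds. The min–max form of our criterion follows Baraud et al. (2017) and Kwon et al. (2018). Its sign statistic is related to Pitman's (1937) closeness and to the median of slopes (Martin et al., 1989).

Section 2 gives the model, Section 3 the criterion, and Section 4 the algorithm and the check. Section 5 describes the adjusted residuals. Section 6 contains the oracle inequality and the lower bound, and Section 7 concludes. All proofs are in the supplementary materials.

## 2 Penalized DPD Regression under Contamination

We observe $(y_i,x_i)\in\mathbb R\times\mathbb R^p$ for $i=1,\dots,n$, with $n\ge3$. An unknown set $\mathcal O$ of at most $\tau n$ pairs is arbitrary. The remaining *clean* pairs satisfy
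$$y_i=x_i^T\beta^*+\epsilon_i,\qquad i\in\mathcal I,$$
where any intercept is absorbed in the errors. Fix $K\ge2$.

**(C1)** Given $\mathcal O$, the outlying pairs and the errors, the clean $x_i$ are independent $N(0,\Sigma)$. The eigenvalues of $\Sigma$ lie in $[1/K,K]$, $\|\beta^*\|\le K$, and $\tau\le1/3$.

This covers Huber's (1964) model with any contaminating law for $(y,x)$. The loss is $L(\beta)=\|\Sigma^{1/2}(\beta-\beta^*)\|$. For matrices, $\|\cdot\|$ is the operator norm.

Write the penalty as $\lambda|t|$ plus a function with derivative $q(t)$. The LASSO, elastic net, SCAD and MCP have this form. Let $\nu=(\mu,\sigma)$ hold the intercept and the scale, and put $\theta=(\beta,\nu)$ and $r_i=y_i-x_i^T\beta$. Define
$$F_\beta(\theta)=-\frac1n\sum_{i=1}^n x_i\psi(r_i,\nu)+q(\beta),\qquad F_\nu(\theta)=\frac1n\sum_{i=1}^n\zeta(r_i,\nu),$$
with $q$ acting coordinatewise. The estimating equations are
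$$-F_\beta(\theta)\in\lambda\,\partial\|\beta\|_1,\qquad F_\nu(\theta)=0.\tag{1}$$
For the DPD, with $w=(r-\mu)/\sigma$, we take
$$\psi=(1+\alpha)^{3/2}\sigma we^{-\alpha w^2/2},\qquad
\zeta=\Big(-\psi,\ \frac{3\alpha\sigma}{2+\alpha^2}\big\{(1+\alpha)^{3/2}(1-w^2)e^{-\alpha w^2/2}-\alpha\big\}\Big).\tag{2}$$
These are the scores of Mandal and Ghosh (2019) up to positive factors depending on $(\alpha,\sigma)$. For the LASSO, this only relabels $\lambda$. Both normalizations satisfy the next condition for large $K$, if $\alpha>0$ is fixed and $\sigma$ is bounded away from zero.

**(C2)** The parameter $\nu$ ranges over a compact convex set $\mathcal N\subset[-K,K]^2$. On $\mathbb R\times\mathcal N$, the functions $\psi$ and $\zeta$ are twice continuously differentiable and $|\psi|\le K$. Their partial derivatives of orders one and two are bounded by $Ke^{-3|r|/K}$, except that those of $\zeta$ in $\nu$ alone need only be bounded by $K$. The function $q$ is $K$-Lipschitz and piecewise $C^1$ with finitely many pieces.

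We write $q'$ for the right derivative. There are $M$ candidates, each with its own $(\psi,\zeta,q,\lambda)$, and $\ell=\log(npM)$. The symbols $C$ and $c$ stand for $K^{j}$ and $K^{-j}$, where $j$ is an absolute constant that may change from line to line.

## 3 Proposed Selection Criterion

Consider a solution of (1) with active set $\mathcal A=\{j:\hat\beta_j\ne0\}$ of size $k$. Let $\psi_i=\psi(r_i,\hat\nu)$ and $D_i=\partial_r\psi(r_i,\hat\nu)$, and put
$$N=\sum_{i=1}^nD_ix_{i\mathcal A}x_{i\mathcal A}^T+n\,\mathrm{diag}\{q'(\hat\beta_{\mathcal A})\},\qquad H_i=x_{i\mathcal A}^TN^{-1}x_{i\mathcal A}.$$
The robust degrees of freedom factor and the adjusted residuals are
$$\hat\gamma=\operatorname*{median}_{1\le i\le n}\frac{H_i}{1-D_iH_i},\qquad \tilde r_i=r_i+\hat\gamma\psi_i.\tag{3}$$
A ratio with zero denominator is read as zero, and $H_i=0$ if $k=0$.

For two fits $a$ and $b$, define
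$$s_{ab}=\|\hat\beta_a-\hat\beta_b\|+\sqrt{\frac{k_a+k_b+\ell}{n\ell}},\qquad u_i=\frac{\tilde r_{ai}-\tilde r_{bi}}{s_{ab}},\qquad v_i=\frac{\tilde r_{ai}+\tilde r_{bi}}2 .$$
Let $\chi=2\Phi-1$, where $\Phi$ is the standard normal distribution function, and fix a bandwidth $\rho\in(0,1]$. For a set $\mathcal C$ of fits, put
$$T_{ab}=\max_{|m|\le K,\ t\in\{\rho,K\}}\ \frac1n\sum_{i=1}^n\chi\Big(\frac{u_i}{\rho}\Big)\chi\Big(\frac{v_i-m}{t}\Big),\qquad RC(a)=\max_{b\in\mathcal C}T_{ab}.\tag{4}$$
We select a minimizer $\hat a$ of $RC$ over $\mathcal C$. The rule does not use $\tau$, $\Sigma$ or the error law.

To see the link with $C_p$, note that $2s_{ab}\sum_iu_iv_i=\sum_i\tilde r_{ai}^2-\sum_i\tilde r_{bi}^2$. For least squares with balanced leverages, $\sum_i\tilde r_i^2=RSS/(1-k/n)^2$, which is the generalized cross-validation form of $C_p$. Statistic (4) replaces each product by a smoothed sign. Each observation thus casts one vote for the fit whose adjusted residual is closer to $m$.

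## 4 Computation Algorithm

Put $\delta=1/(K\sqrt n)$. For a solution of (1), define the nearly active set and the weights
$$S=\{j:|F_{\beta,j}|>\lambda-\delta\}\supset\mathcal A,\qquad w_i=\exp\{-(|r_i|-\|x_i\|_\infty/K)_+/K\},$$
and let $W=\mathrm{diag}(w_i)$. Call a set $T$ *admissible* if it is empty or $|T|\log(ep/|T|)\le Kn$. The solution is *regular* if the following hold.

- **(R1)** $\|\beta\|\le K$, $\nu\in\mathcal N$, $S$ is admissible, and $|\psi_i|\ge1/K$ for at least half of the observations.
- **(R2)** The matrix $WX_S$ and each column of $WX$ have norm at most $K\sqrt n$.
- **(R3)** Form the Jacobian of $(F_{\beta,S},F_\nu)$ in $(\beta_S,\nu)$, with $q'(\beta_j)$ replaced by $\inf_{|t-\beta_j|<\delta}q'(t)$. Its symmetric part has smallest eigenvalue at least $1/K$.

These conditions are observable. The weights discount, in (R2), the points that the fit has clearly rejected.

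A *candidate* is a starting point $\theta_0$ and a finite list of $J$ systems of the form (1). All are fixed in advance, and each system satisfies (C2). The candidate is *certified* if the systems have regular solutions $\theta_1,\dots,\theta_J$ with $\|\theta_j-\theta_{j-1}\|\le1/n$ for every $j$. Its fit is then $\theta_J$.

**Algorithm 1.**

1. Follow the list of each candidate by warm starts.
2. Discard a candidate if a step exceeds $1/n$ or one of (R1)–(R3) fails. Let $\mathcal C$ be the remaining set.
3. Compute (3) for each fit in $\mathcal C$.
4. Return a minimizer of $RC$.

The *standard path* to $(\alpha,\lambda)$ uses (2) and starts at $\theta_0=(0,\nu_0)$. Its first $n^2$ systems have penalty level $\lambda_0$ and use $t\zeta+(1-t)(\nu-\nu_0)$ in place of $\zeta$, with $t$ rising to one in equal steps. Its next $n^2$ systems lower the level to $\lambda$ in equal steps.

**Theorem 1.** *Fix $K_0\ge2$. There are $c_0>0$, $K$, $\lambda_0$, $n_0$ and $\mathcal N$, depending only on $K_0$, with the following property. Let $n\ge n_0$, and let $1\le k_*\le p$ satisfy $k_*\log(ep/k_*)\le c_0n$. Assume that:*

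- *(C1) holds with $K_0$ in place of $K$, and given $\mathcal O$ the errors are independent $N(\mu_0,\sigma_0^2)$ with $|\mu_0|\le K_0$ and $\sigma_0\in[1/K_0,K_0]$;*
- *$\tau\le c_0$, and $\|X_{\mathcal O,T}\|^2\le c_0n$ whenever $|T|\le2k_*$;*
- *$q(0)=0$ and $q$ is $c_0$-Lipschitz;*
- *$\nu_0$ is within $c_0$ of the mean and standard deviation of a clean response.*

*Then, with probability at least $1-e^{-c_0n}$, the standard path is certified simultaneously for all $\alpha\in[1/K_0,1/2]$ and*

1. *all $\lambda\in[k_*^{-1/2},\lambda_0]$, if $\|\beta^*\|_0\le c_0k_*$;*
2. *all $\lambda\in[0,\lambda_0]$, if $k_*=p$.*

The theorem covers the LASSO, and also SCAD and MCP with a large concavity parameter. If the largest allowed $k_*$ is less than $p$, the range in part 1 reaches the order $\sqrt{\log(ep/k_*)/n}$. A fixed finite grid of starting values contains a suitable $\nu_0$. The outliers may have any responses, and their predictors may lie at a distance of order $\tau^{-1/2}$ in a common direction.

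The results below do not need the assumptions of Theorem 1. They hold for whichever candidates are certified.

## 5 Distribution of the Adjusted Residuals

The median in (3) estimates the trace correction of Bellec and Shen (2022), in spite of the outliers and the lack of convexity.

**Lemma 1.** *Assume (C1), (C2) and $\ell\le c\sqrt n$. With probability at least $1-n^{-2}$, every certified fit satisfies*
$$|\hat\gamma-\gamma|\le\frac{C\sqrt{(k+\ell)\ell}}n,\qquad\text{where }\gamma=\operatorname{tr}(\Sigma_{\mathcal{AA}}N^{-1}).$$

Let $Z\sim N(0,\Sigma)$ be independent of the data. Define $u_i^Z$ and $v_i^Z$ like $u_i$ and $v_i$, with each $\tilde r_{ai}$ replaced by the out-of-sample residual $\epsilon_i-Z^T(\hat\beta_a-\beta^*)$.

**Theorem 2.** *Assume (C1) and (C2). Fix at most $n^3$ functions $\phi\in C^2(\mathbb R^2)$ that, together with their partial derivatives up to order two, are bounded by one. With probability at least $1-1/(2n)$, for all these $\phi$ and all certified $a,b$,*
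$$\Big|\frac1n\sum_{i\in\mathcal I}\big\{\phi(u_i,v_i)-E_Z\phi(u_i^Z,v_i^Z)\big\}\Big|\le\frac{C\ell}{\sqrt n}.$$

The clean observations therefore act as a validation sample for fits computed from them. The bound holds after the difference of the residuals has been divided by $s_{ab}$, which can be as small as $n^{-1/2}$. This is what allows a bounded vote to rank nearby fits.

## 6 Optimality of the Robust Criterion

### 6.1 Oracle Inequality

**Theorem 3.** *Assume (C1) and (C2). With probability at least $1-1/n$, the following holds for every non-empty set $\mathcal C$ of certified candidates, with $L_*=\min_{a\in\mathcal C}L(\hat\beta_a)$.*

1. *If at least $n/K$ of the clean errors satisfy $|\epsilon_i|\le K$, then*
$$L(\hat\beta_{\hat a})\le L_*+C\tau+\frac{C\ell}{\rho^2\sqrt n}.$$
2. *If, given $\mathcal O$, the errors are independent $N(\mu_0,\sigma_0^2)$ with $|\mu_0|,\sigma_0\le K$, and if $\tau\le1/3-1/K$, then*
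$$L(\hat\beta_{\hat a})\le L_*+2\sqrt{\sigma_0^2+L_*^2+C\rho^2}\ \tan\Big(\frac{\pi\tau}{1-\tau}\Big)+\frac{C\ell}{\rho^2\sqrt n}.$$

Take $\rho=1$ and $K$ fixed in part 1. Then $L(\hat\beta_{\hat a})/L_*\to1$ whenever $L_*$ dominates $\tau+\ell/\sqrt n$. The penalty, its level and $\alpha$ are chosen together, with no pilot estimator. No moments or symmetry of the errors are needed. In particular, gross errors that are independent of Gaussian predictors, as in the simulations of Mandal and Ghosh (2019), need not be counted in $\tau$.

Take $\rho=\ell^{-1/2}$ in part 2. The contamination term is then asymptotically free of $K$, $\Sigma$, $p$ and $M$. For small $\tau$ and $L_*$ it is about $2\pi\sigma_0\tau$.

### 6.2 Lower Bound

**Theorem 4.** *Let $p=1$, $\Sigma=1$, and let the errors be standard normal. Fix $\tau\in(0,1/3)$ and $\eta>0$. There are a constant $K$, two candidates, and two data distributions satisfying (C1), with the following property. For any selection rule, under one of the two distributions and with probability at least $1/2-o(1)$, both candidates are certified, $L_*\le\eta$, and the selected fit has loss at least*
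$$L_*+2\tan\Big(\frac{\pi\tau}{2(1-\tau)}\Big)-\eta .$$

The tangent term is about $\pi\tau$ for small $\tau$. So, over the class of candidates considered here, the contamination term in part 2 of Theorem 3 is within a factor of two of the best possible as $\tau\to0$.

## 7 Conclusion

We have shown that a criterion of $C_p$ type can select among certified non-convex robust fits with leading constant one. It uses no data splitting, and its dependence on the contamination has the optimal order.

The proofs require Gaussian clean predictors and outliers that do not depend on them. Outside the setting of Theorem 1, we do not show that good fits pass the check. The constants and logarithmic factors have not been optimized, and we report no numerical study. Whether the factor of two can be removed remains open.

# Supplementary Materials

### Proof of Theorem 1

In this proof, constants depend only on $K_0$.

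*Population equations.* Let $\bar F$ be the mean of $F$ for clean data and $q=0$. Put $h=\Sigma^{1/2}(\beta-\beta^*)$ and $\bar\nu(\beta)=(\mu_0,(\sigma_0^2+\|h\|^2)^{1/2})$. Gaussian integration by parts gives $\bar F_\beta=\omega\Sigma(\beta-\beta^*)$ with $\omega=E\partial_r\psi$. At $\mu=\mu_0$, with $z=(\sigma_0^2+\|h\|^2)/\sigma^2$,
$$\omega=\Big(\frac{1+\alpha}{1+\alpha z}\Big)^{3/2},\qquad\bar F_\mu=0,\qquad\bar F_\sigma=\frac{3\alpha\sigma}{2+\alpha^2}\big[\omega\{1+(\alpha-1)z\}-\alpha\big].$$
At $\nu=\bar\nu(\beta)$ we thus have $\bar F_\nu=0$ and $\omega=\partial_\mu\bar F_\mu=1$. There, both $\omega$ and $\bar F_\sigma/\sigma$ have $z$-derivative $-3\alpha/(2+2\alpha)$, and both are even in $\mu-\mu_0$. With $x=\Sigma^{1/2}d\beta$, the quadratic form of the Jacobian is therefore
$$\|x\|^2+(d\mu)^2+\frac{3\alpha}{1+\alpha}\Big\{(d\sigma)^2-\frac{(h^Tx)^2}{\sigma_0^2+\|h\|^2}\Big\}.$$
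It is positive definite because $\alpha\le1/2$.

Take $R_0=4K_0^3$. By continuity there are $r_0>0$ and $c_1\in(0,1/2]$ such that, on
$$\mathcal T=\{\theta:\|\beta\|\le R_0,\ \|\nu-\bar\nu(\beta)\|\le r_0\},$$
we have $1/2\le\omega\le2$ and the form is at least $2c_1\|d\theta\|^2$. Let $\mathcal N$ be a rectangle containing all these $\nu$, with $\sigma$ bounded away from zero.

*Uniform approximation.* Fix a small $\eta>0$. We claim that, if $c_0$ is small enough, the following holds with the stated probability. For all $\alpha$, all $k_*$-sparse $\theta\in\mathcal T$ and all $|T|\le2k_*$, the map $F$ and its Jacobian are within $\eta$ of their population versions in the coordinates $(\beta_T,\nu)$.

The outliers and $q$ contribute $O(c_0)$. Each clean term, tested against unit vectors, is a bounded Lipschitz function of $(x_i^T(\beta-\beta^*),\nu,\alpha)$ times at most two factors $x_i^Te$, where $e$ is a $2k_*$-sparse unit vector. Clip these factors at a level $B$.

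Maurer's (2016) inequality bounds the Rademacher average of $\Lambda$-Lipschitz functions of a vector by $\sqrt2\Lambda$ times the Rademacher average of its coordinates. After symmetrization, it bounds the expected uniform deviation of the clipped averages by $O_B(\{k_*\log(ep/k_*)/n\}^{1/2})$. The bounded differences inequality gives the tail bound.

It remains to remove the clipping. If $t_B$ is $t$ clipped at $B$, then $(t-t_B)^2\le t^2-t_B^2$. Averages of $(x_i^Te)^2$ are uniformly close to their means by the Gaussian singular value bounds, and the clipped squares have just been treated. By Cauchy–Schwarz, the clipping error is small for large $B$ and then small $c_0$. This proves the claim.

The same argument applies to a Lipschitz minorant of the indicator that $|r-\mu|$ lies in a large compact subinterval of $(0,\infty)$. It gives the last condition of (R1) for large $K$. The singular value bounds and the assumption on $X_{\mathcal O}$ give (R2) whenever $|S|\le k_*$.

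*Bounds on solutions.* Let $\theta\in\mathcal T$ be a $k_*$-sparse solution of a system on the path. Strong monotonicity in $\nu$ gives $\|\nu-\bar\nu(\beta)\|\le(\eta+c_0)/c_1\le r_0/2$. From $\beta^TF_\beta\le0$ we get $\beta^T\Sigma(\beta-\beta^*)\le2\eta\|\beta\|$, so $\|\beta\|\le R_0/2$.

In case 1, $(\beta-\beta^*)^TF_\beta\le\lambda(\|\beta^*\|_1-\|\beta\|_1)$ gives
$$\|\beta-\beta^*\|\le2K_0(\lambda\sqrt{c_0k_*}+\eta).$$
Also $\delta\le\lambda/2$. If $S$ contained a set $T$ of size $k_*$, then
$$\lambda\sqrt{k_*}/2\le\|F_{\beta,T}\|\le4K_0^2(\lambda\sqrt{c_0k_*}+\eta)+\eta .$$
This is impossible for small $c_0$ and $\eta$, since $\lambda\sqrt{k_*}\ge1$. So $|S|\le k_*$, which is automatic in case 2. The solution is therefore regular for large $K$.

*Continuation.* Choose $\lambda_0$ so large that $S$ is empty at $\beta=0$. The point $\theta_0$ solves the system with $t=0$. Given a solution with the above bounds, consider the ball of radius $1/n$ around it in the coordinates $(\beta_S,\nu)$. This ball lies in $\mathcal T$, and the next system is strongly monotone on it.

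The corresponding variational inequality has a solution in the ball by Brouwer's theorem. Strong monotonicity places this solution within $O(\sqrt{k_*}/n^2)$ of the center, hence in the interior. Off $S$, the slack $\delta$ exceeds the $O(1/n)$ changes in $F_{\beta,j}$ and $\lambda$. The new point thus solves the full system and again obeys the bounds above. Induction completes the proof. ∎

### Preliminaries for the remaining proofs

If $\ell>c\sqrt n$, Theorems 2 and 3 are trivial, because $|\phi|\le1$ and $L\le2K^{3/2}$. We therefore assume $\ell\le c\sqrt n$, with $c$ small enough that each $C$ below is at most $\sqrt n$.

Condition on $\mathcal O$, the outliers and the errors. The data are then a function of the standard Gaussian matrix $G=X_{\mathcal I}\Sigma^{-1/2}$, with rows $g_i$. For a fit, put $h=\Sigma^{1/2}(\hat\beta-\beta^*)$, so that $r_i=\epsilon_i-g_i^Th$ on $\mathcal I$.

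Let $V_T$ be the span of $\Sigma^{1/2}\beta^*$ and the columns of $\Sigma^{1/2}$ indexed by $T$. Let $\Omega$ be the event that $\|Gx\|\le C\sqrt n\|x\|$ for all $x\in V_T$ and all unions $T$ of two admissible sets. There are at most $e^{2Kn}$ such spaces, each of dimension at most $2Kn+1$. Hence $P(\Omega^c)\le e^{-n}$.

For a vector field $U$, write $\mathcal D U(x)=\langle x,U(x)\rangle-\operatorname{tr}\nabla U(x)$.

**Lemma A.1.** *Let $x$ be a standard Gaussian vector and $E$ a Borel set. Let $U$ be a vector field on $E$ with $\|U\|\le b$ and*
$$\|U(x)-U(x')\|\le\Lambda\|x-x'\|\quad\text{for }x,x'\in E\text{ with }\|x-x'\|\le r.$$
*If $\|\nabla U\|_F^2\le V$ almost everywhere on $E$, then for $z>0$,*
$$P\big\{x\in E,\ |\mathcal DU|>2\sqrt{(b^2+V)z}+2z(\Lambda+b/r)\big\}\le2e^{-z}.$$

*Proof.* The derivative is that of any local Lipschitz extension. It is well defined, with $\|\nabla U\|\le\Lambda$, almost everywhere on $E$.

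Let $0<t\le t_0=1/(2\Lambda+2b/r)$. The map $x\mapsto x-tU(x)$ is injective on $E$. Indeed, two points with the same image are within $2tb\le r$ of each other, and $t\Lambda\le1/2$. The area formula therefore gives
$$E\big[1_E\det(I-t\nabla U)\exp\{t\langle x,U\rangle-t^2\|U\|^2/2\}\big]\le1.$$
The logarithmic series gives $\log\det(I-t\nabla U)\ge-t\operatorname{tr}\nabla U-t^2V$. Hence $E[1_Ee^{t\mathcal DU}]\le e^{t^2(b^2+V)}$. Apply Markov's inequality with $t=\min\{t_0,\sqrt{z/(b^2+V)}\}$, and repeat for $-U$. ∎

Let $E_a$ be the set of $G\in\Omega$ for which candidate $a$ is certified. Conditions (R1)–(R3) are preserved under limits, and the parameters range over a compact set. So $E_a$ is closed.

**Lemma A.2.** *If $G,G'\in E_a$ and $\|G-G'\|_F\le c$, the two fits satisfy $\sqrt n\|\hat\theta-\hat\theta'\|\le C\|G-G'\|_F$. In particular, the fit is unique on $E_a$.*

*Proof.* Let $\theta$ and $\theta'$ be regular solutions of one system for $G$ and $G'$, with maps $F$ and $F'$. Put $\varepsilon=\|G-G'\|_F$ and $d=\|\theta-\theta'\|$. We first show that
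$$\varepsilon\le c\ \text{ and }\ \sqrt n\,d\le c\quad\Longrightarrow\quad\sqrt n\,d\le C\varepsilon.\tag{A.1}$$

Each of $\beta,\beta'$ has at most $Kn$ non-zero entries, so $\|\beta-\beta'\|_1\le1/K$. Put $\bar w_i=\min(w_i,w_i')$ for outliers and $\bar w_i=1$ otherwise. Then $e^{-|r_i|/K}\le\bar w_i$ along the segment from $\theta$ to $\theta'$. By (R2) and $\Omega$, the matrix $\bar WX_{S\cup S'}$ and each column of $\bar WX$ have norm at most $C\sqrt n$.

Condition (C2) and Cauchy–Schwarz now give $|F_{\beta,j}(\theta')-F_{\beta,j}(\theta)|\le Cd$ for every $j$. The two data sets differ only in clean rows. So, in the coordinates $(\beta_T,\nu)$ with $T$ admissible, we also have
$$\|F'(\theta')-F(\theta')\|\le C\varepsilon/\sqrt n.$$
Singletons are admissible, and hence $|F'_{\beta,j}(\theta')-F_{\beta,j}(\theta)|<\delta$ for all $j$. It follows that $\beta'$ is supported in $S$.

Next, $\bar w_i|x_i^T(\beta-\beta')|\le C\sqrt n\,d$ for each $i$. Along the segment, $\partial_r\psi$, $\partial_\nu\psi$ and $\partial_r\zeta$ therefore change by at most $C\bar w_i^2\sqrt n\,d$, and $\partial_\nu\zeta$ changes by at most $C\sqrt n\,d$. The data part of the Jacobian in (R3) thus changes by at most $C\sqrt n\,d\le1/(2K)$. Since $d<\delta$,
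$$\langle F(\theta')-F(\theta),\theta'-\theta\rangle\ge d^2/(2K).$$
Monotonicity of the subdifferential gives $\langle F'(\theta')-F(\theta),\theta'-\theta\rangle\le0$. Subtracting yields $d^2/(2K)\le Cd\varepsilon/\sqrt n$, which proves (A.1).

Now take $\varepsilon$ so small that $C\varepsilon+2/\sqrt n\le c$, with the constants of (A.1). The two paths start at the same point, and each step increases their distance by at most $2/n$. So (A.1) applies at every step, by induction. ∎

The fit is thus differentiable almost everywhere on $E_a$. A Lipschitz function has zero derivative almost everywhere on a level set. This takes care of coordinates that equal zero or a kink of $q$. Differentiating the active equations in (1) then gives
$$dh=A(dG)^T\psi-AG^TD(dG)h+R\,d\nu.\tag{A.2}$$
Here $\psi$ and $D=\mathrm{diag}(D_i)$ are restricted to $\mathcal I$. If $P$ consists of the columns of $\Sigma^{1/2}$ in $\mathcal A$, then
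$$A=PN^{-1}P^T,\qquad R=PN^{-1}\sum_{i=1}^nx_{i\mathcal A}\,\partial_\nu\psi(r_i,\hat\nu).$$
Conditions (R2) and (R3) give $(n/K)I\preceq N\preceq CnI$. Therefore
$$\|A\|\le\frac Cn,\quad\|GA\|\le\frac C{\sqrt n},\quad\|R\|\le C,\quad\|GR\|\le C\sqrt n,\quad\|\nabla\nu\|_F\le\frac C{\sqrt n}.\tag{A.3}$$
Moreover, $\gamma=\operatorname{tr}A\in[ck/n,Ck/n]$, and $H_i=g_i^TAg_i\le C$ on $\mathcal I$. From now on, sums over $i$ run over $\mathcal I$.

### Proof of Lemma 1

Put $\Delta_i=H_i-\gamma(1-D_iH_i)$, a remainder studied for convex problems by Bellec (2025). We show that
$$\sum_i|\Delta_i|\le C\sqrt{(k+\ell)\ell}.\tag{A.4}$$
The bound will be uniform over all possible active sets and curvatures, so their dependence on $G$ does not matter.

Fix an admissible $\mathcal A$ of size $k$, a diagonal $D$ with $\|D\|\le K$, signs $e_i\in\{\pm1\}$, and a symmetric $k\times k$ matrix $N_0$. The matrix $Y=X_{\mathcal I,\mathcal A}\Sigma_{\mathcal{AA}}^{-1/2}$ is standard Gaussian, with rows $Y_i$. Consider the set where
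$$\|Y\|\le C\sqrt n,\qquad Y^TDY+N_0\succeq cnI.$$
On it, put $Q=(Y^TDY+N_0)^{-1}$ and $U=\mathrm{diag}(e)YQ$. Then $\|U\|_F^2\le Ck/n$. By the resolvent identity, $U$ is $C/n$-Lipschitz on the whole set, so $\|\nabla U\|_F^2\le Ck/n$. Direct differentiation gives
$$\mathcal DU=\sum_ie_i\big\{Y_i^TQY_i-\operatorname{tr}(Q)(1-D_iY_i^TQY_i)\big\}+\sum_ie_iD_iY_i^TQ^2Y_i .$$
The last sum is at most $C$ in absolute value. Lemma A.1, with $r=\infty$ and $z=Cn\ell$, bounds the first sum by $C\sqrt{(k+\ell)\ell}$, except with probability $2e^{-z}$.

For an actual fit, $N_0$ is the whitened contribution to $N$ of the outliers and the penalty. Its norm is at most $Cn$. Given $\mathcal A$, it lies in a fixed linear space of dimension at most $n+k$. Take $n^{-3}$-nets for $D$ and $N_0$. Passing to the nets changes the first sum by at most $C$, by the resolvent identity. There are at most $e^{Cn\ell}$ choices of $\mathcal A$, signs and net points. A union bound, with a larger constant in $z$, proves (A.4).

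By (A.4), at least $2n/3-n/12>n/2$ clean indices satisfy $|\Delta_i|\le C\sqrt{(k+\ell)\ell}/n\le1/(2K)$. For these indices,
$$(1+\gamma D_i)(1-D_iH_i)=1-D_i\Delta_i\ge1/2 .$$
So $|1-D_iH_i|\ge c$ and $|H_i/(1-D_iH_i)-\gamma|\le C|\Delta_i|$. The median inherits this bound. ∎

### Proof of Theorem 2

We work on $\Omega$ and on the event that (A.4) holds for all certified fits. For a pair $(a,b)$, round $\hat\gamma_a$, $\hat\gamma_b$ and $s_{ab}$ up to multiples of $n^{-2}$. This changes both averages in the theorem by at most $C/n$, so we use the rounded values.

Write $s=s_{ab}$ and $\kappa=k_a+k_b+\ell$, and put
$$\xi_i=(u_i,\ v_i-\epsilon_i)^T,\qquad B=\Big(\frac{h_a-h_b}s,\ \frac{h_a+h_b}2\Big)\in\mathbb R^{p\times2},\qquad\Gamma=B^TB.$$
Then $\|B\|\le C$, $n^{-1/2}\le s\le C$ and $\kappa/s^2\le n\ell$. For later use, we also allow $b$ to be a dummy fit, with $\hat\beta_b=\beta^*$, $\psi_b=0$ and $k_b=\hat\gamma_b=0$.

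**Lemma A.3.** *For each pair, fix at most $n^{10}$ arrays $(f_i)_{i\in\mathcal I}$ of $C^1$ maps $\mathbb R^2\to\mathbb R^2$ with $\|f_i\|,\|\nabla f_i\|\le2$. Outside a further event of probability $n^{-2}$, all certified pairs and all these arrays satisfy*
$$\Big|\sum_i\big[\xi_i^Tf_i(\xi_i)-\operatorname{tr}\{\Gamma\nabla f_i(\xi_i)\}\big]\Big|\le C\ell\sqrt n.$$

*Proof.* Partition the relevant part of $E_a\cap E_b$ according to the values of $(k_a,k_b,\hat\gamma_a,\hat\gamma_b,s)$. There are at most $n^{15}$ cells, and these five quantities are constant on each. On one cell, let $U(G)$ be the matrix with rows $Bf_i(\xi_i)$.

*Size of $\mathcal DU$.* Clearly $\|U\|_F\le C\sqrt n$. By Lemma A.2 and $\Omega$, the field is $C/s$-Lipschitz for pairs of points within distance $c$. To bound its derivative, write
$$\xi=-GB+\Big(\frac{\hat\gamma_a\psi_a-\hat\gamma_b\psi_b}s,\ \frac{\hat\gamma_a\psi_a+\hat\gamma_b\psi_b}2\Big).$$
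There are three kinds of terms.

- The map $dG\mapsto(dG)B$ has squared Frobenius norm at most $Cn$.
- The map $dG\mapsto dB$ has rank at most $\kappa$ and norm at most $C/(s\sqrt n)$. It enters $dU$ with factors of norm at most $C\sqrt n$, so it contributes at most $C\kappa/s^2$.
- The maps $dG\mapsto d\psi$ have rank at most $n$ and norm at most $C$. Since $|\hat\gamma|\le C\kappa/n$ and $\kappa\le Cn$, they also contribute at most $C\kappa/s^2$.

Thus $\|\nabla U\|_F^2\le Cn\ell$. Lemma A.1 with $z=C\ell$, and a union bound over pairs, cells and arrays, give $|\mathcal DU|\le C\ell\sqrt n$.

*Value of $\mathcal DU$.* Consider either fit. Let $\operatorname{div}_ih=\sum_j\partial h_j/\partial G_{ij}$. By (A.2),
$$\operatorname{div}_ih=\gamma\psi_i-D_ig_i^TAh+\sum_j(R\,\partial\nu/\partial G_{ij})_j.$$
By (A.3) and Cauchy–Schwarz, the absolute values of the last two terms sum over $i$ to at most $C$. With Lemma 1, this gives
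$$\sum_i|\operatorname{div}_ih-\hat\gamma\psi_i|\le C\sqrt{\kappa\ell}.\tag{A.5}$$

Let $\partial_{i,x}$ denote the derivative when row $i$ moves in the direction $x$. Again by (A.2),
$$\partial_{i,x}r_i=-(1-D_iH_i)x^Th-\psi_ig_i^TAx-g_i^TR\,\partial_{i,x}\nu,$$
$$\partial_{i,x}\tilde r_i=(1+\hat\gamma D_i)\partial_{i,x}r_i+\hat\gamma\,\partial_\nu\psi(r_i,\hat\nu)\,\partial_{i,x}\nu.$$
By (A.3), the terms containing $Ax$ or $\partial_{i,x}\nu$ have absolute sum at most $C\|x\|$. Also,
$$(1+\hat\gamma D_i)(1-D_iH_i)=1-D_i\Delta_i+(\hat\gamma-\gamma)D_i(1-D_iH_i).$$
So (A.4) and Lemma 1 give
$$\sum_i|\partial_{i,x}\tilde r_i+x^Th|\le C\|x\|\sqrt{\kappa\ell}.\tag{A.6}$$

Let $B_1,B_2$ be the columns of $B$. The product rule gives
$$\mathcal DU=\sum_i\sum_{l=1}^2f_{il}(\xi_i)(g_i^TB_l-\operatorname{div}_iB_l)-\sum_i\sum_{l=1}^2\nabla f_{il}(\xi_i)^T\partial_{i,B_l}\xi_i.$$
By (A.5), we may replace $g_i^TB_l-\operatorname{div}_iB_l$ by $-\xi_{il}$. By (A.6), we may replace $\partial_{i,B_l}\xi_i$ by $-B^TB_l$. The total error is at most $C\sqrt{\kappa\ell}/s\le C\ell\sqrt n$. After these replacements, the right side is minus the sum in the statement. ∎

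We finish by Stein's method, as in Götze (1991). Take a $1/n$-net, of size at most $(Cn)^3$, of the positive semidefinite $2\times2$ matrices of norm at most $C$. For $\Gamma_0$ in the net, let $Y\sim N(0,\Gamma_0)$. Put $\phi_i(x)=\phi(x_1,x_2+\epsilon_i)$ and
$$f_i(x)=\int_0^1E\nabla\phi_i\big(tx+\sqrt{1-t^2}\,Y\big)\,dt.$$
Differentiating $E\phi_i(tx+\sqrt{1-t^2}\,Y)$ in $t$ and integrating by parts in $Y$ gives
$$x^Tf_i(x)-\operatorname{tr}\{\Gamma_0\nabla f_i(x)\}=\phi_i(x)-E\phi_i(Y).$$
Apply Lemma A.3 to these arrays, and use the $\Gamma_0$ nearest to $\Gamma$. Exchanging $\Gamma_0$ and $\Gamma$ costs at most $C/n$ per term, since second derivatives are bounded. Given the data, $(u_i^Z,v_i^Z-\epsilon_i)$ has the law $N(0,\Gamma)$. The theorem follows. ∎

### Proof of Theorem 3

Write $L_a=\|h_a\|$. We first show that a large active set forces a large loss. This is what removes the model size from the remainder.

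**Lemma A.4.** *Outside a further event of probability $2n^{-2}$, every certified fit satisfies $k_a\le C\ell(nL_a^2+1)$. Consequently, $s_{ab}\le C(L_a+L_b+n^{-1/2})$.*

*Proof.* Drop the index $a$ and put $\kappa=k+\ell$. Since $k\le Kn$, we may assume $L\le c$. For $\nu^\circ$ in a $1/n$-net of $\mathcal N$, let $\psi_i^\circ=\psi(\epsilon_i,\nu^\circ)$. These vectors do not depend on $G$.

Apply Lemma A.3 with the dummy fit and the constant maps $f_i=(\psi_i^\circ/K,0)^T$. This gives
$$|\hat\gamma\,\psi^{\circ T}\psi-\psi^{\circ T}Gh|\le C(\ell\sqrt n\,L+\sqrt{\kappa\ell}).$$
The vector $h$ lies in $V_{\mathcal A}$, which has dimension at most $k+1$. Bound the projection of the Gaussian vector $G^T\psi^\circ$ on this space by a chi-square tail. A union bound over candidates, net points, $k$ and the at most $p^k$ supports gives
$$|\psi^{\circ T}Gh|\le CL\sqrt{n\kappa\ell},$$
except with probability $n^{-2}$.

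By (R1) and $\tau\le1/3$, the clean scores satisfy $\|\psi\|^2\ge n/(6K^2)$. For the net point nearest to $\hat\nu$, we have $\|\psi-\psi^\circ\|\le C\sqrt n(L+1/n)$. Hence $cn\le\psi^{\circ T}\psi\le Cn$. Lemma 1 and $\gamma\ge ck/n$ then give
$$\hat\gamma\,\psi^{\circ T}\psi\ge ck-C\sqrt{\kappa\ell}.$$
Since $\ell\le\sqrt{\kappa\ell}$, the three displays imply $\kappa\le C\sqrt{\kappa\ell}(\sqrt n\,L+1)$. ∎

Put $\eta=C\ell/(\rho^2\sqrt n)$. We may assume $\eta\le c$, since otherwise the bounds are trivial. Apply Theorem 2 to $\rho^2\chi(u/\rho)\chi((v-m)/t)$, with $m$ in a $1/n$-net of $[-K,K]$. Each outlier contributes at most $1/n$ to the average in (4). Also $\chi(x)=E\operatorname{sgn}(x+Z_0)$ for a standard normal $Z_0$. So, for all $(m,t)$, the average in (4) is within $\tau+\eta$ of
$$\Psi_{ab}(m,t)=\frac1n\sum_iE\{\operatorname{sgn}(U)\operatorname{sgn}(\epsilon_i-m+V)\}.$$
Here $(U,V)$ is a centered normal pair. With $e=h_a-h_b$ and $\bar h=(h_a+h_b)/2$,
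$$\operatorname{Var}U=\|e\|^2+\rho^2s_{ab}^2,\qquad\operatorname{Var}V=\|\bar h\|^2+t^2,\qquad\operatorname{Cov}(U,V)=e^T\bar h=\frac{L_a^2-L_b^2}2.$$

Hold the variances fixed. The $i$th expectation vanishes at zero covariance. By Plackett's (1954) identity, its derivative in the covariance is four times the density of $(U,V)$ at $(0,m-\epsilon_i)$. Thus $\Psi_{ab}$ has the sign of $L_a-L_b$, whatever the errors are.

Now let $b$ attain $L_*$, and let $a=\hat a$. The sign property gives $RC(b)\le\tau+\eta$. Hence $T_{ab}\le RC(a)\le\tau+\eta$, and
$$\Psi_{ab}(m,t)\le2(\tau+\eta)\quad\text{for all allowed }(m,t).\tag{A.7}$$
If $L_a\le n^{-1/2}$, there is nothing to prove. Otherwise Lemma A.4 gives $s_{ab}\le C(L_a+L_b)$. Also $\|e\|\le L_a+L_b$.

*Part 1.* Take $m=0$ and $t=K$. For covariances between zero and $e^T\bar h$, the conditional variance of $V$ given $U$ lies in $[K^2,C]$. If $|\epsilon_i|\le K$, the density at $(0,-\epsilon_i)$ is therefore at least $c/(L_a+L_b)$. At least $n/K$ indices qualify, and the other terms are non-negative. So $\Psi_{ab}(0,K)\ge c(L_a-L_b)$, and (A.7) gives the result.

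*Part 2.* Take $m=\mu_0$ and $t=\rho$. The function $x\mapsto E\{\operatorname{sgn}(U)\operatorname{sgn}(x+V)\}$ has total variation at most two. By the Dvoretzky–Kiefer–Wolfowitz inequality, we may replace the empirical law of the errors by their normal law, uniformly over the laws of $(U,V)$. The cost is at most $C\sqrt{\ell/n}$, except with probability $n^{-2}$, and we absorb it in $\eta$.

For a centered normal pair with covariance matrix $\Xi$, the mean product of signs is $(2/\pi)\arctan(\Xi_{12}/\sqrt{\det\Xi})$. Since $\bar h=h_b+e/2$,
$$\|e\|^2\|\bar h\|^2-(e^T\bar h)^2=\|e\|^2L_b^2-(e^Th_b)^2\le\|e\|^2L_b^2.$$
In our case, therefore,
$$\det\Xi=(\|e\|^2+\rho^2s_{ab}^2)(\sigma_0^2+\|\bar h\|^2+\rho^2)-(e^T\bar h)^2\le(L_a+L_b)^2(\sigma_0^2+L_b^2+C\rho^2).$$
As $|\mathcal I|\ge(1-\tau)n$, inequality (A.7) becomes
$$\arctan\frac{L_a-L_b}{2\sqrt{\sigma_0^2+L_b^2+C\rho^2}}\le\frac{\pi(\tau+\eta)}{1-\tau}.$$
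For $\tau\le1/3-1/K$ and $\eta\le c$, the right side is at most $\pi/2-c$. The tangent is $C$-Lipschitz on $[0,\pi/2-c]$, and the result follows. ∎

### Proof of Theorem 4

We use the classical two-point construction of Huber. Let $p_\beta$ be the density of a clean pair with slope $\beta$. For $b>0$, the total variation distance between $p_0$ and $p_b$ is
$$d=P(|Z_1|\le b|Z_2|/2)=\frac2\pi\arctan\frac b2,$$
where $Z_1,Z_2$ are independent standard normal. Choose $b>0$ below $2\tan\{\pi\tau/(2(1-\tau))\}$ and within $\eta/2$ of it.

The density $\max(p_0,p_b)/(1+d)$ is a contaminated version of both $p_0$ and $p_b$, with contamination fraction $d/(1+d)<\tau$. An independent sample from it has the same law under both descriptions. Conditioning on $|\mathcal O|\le\tau n$ changes each law by $o(1)$ and gives (C1). Under both laws, $n^{-1}\sum_{i=1}^nx_i^2\le V_0$ with probability tending to one, for a constant $V_0$.

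For both candidates, take $\psi(r,\nu)=re^{-r^2/2}$, $\zeta(r,\nu)=\nu$ and $\mathcal N=[-1,1]^2$. Take $q(\beta)=\Lambda\beta$ for the first and $q(\beta)=\Lambda(\beta-b)$ for the second, with $\Lambda\ge2V_0$. Start at zero, and lower $\lambda$ from a large constant to zero in $n^2$ equal steps.

Since $|\psi'|\le1$, we have $\partial_\beta F_\beta\ge\Lambda/2$ everywhere. The solutions therefore exist, are bounded, and are $2/\Lambda$-Lipschitz in $\lambda$. The last condition of (R1) follows, for large $K$, from the uniform law of large numbers for the clean observations. Both candidates are thus certified with probability tending to one.

At $\lambda=0$, equation (1) shows that the two fits are within $\sqrt{V_0}/\Lambda$ of $0$ and $b$, respectively. Choose $\Lambda$ so that this is at most $\eta/4$. Then $L_*\le\eta/4$ under either distribution, and the wrong choice has excess loss at least $b-\eta/2$. The two laws of the data differ by $o(1)$ in total variation. Any rule therefore makes the wrong choice under one of them with probability at least $1/2-o(1)$. ∎
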